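# THE EVALUATION COST OF SECOND- AND HIGHER-ORDER CRITICAL POINTS IN LARGE-SCALE UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the real numbers that an algorithm must evaluate to reach an approximate $q$th-order critical point of a function of $n$ variables. A function value or a directional derivative counts as one number. Suppose that the $q$th derivative is $L$-Lipschitz and the initial gap is at most $\Delta$. Call a point critical if its Taylor polynomial decreases by at most $Lr^{q+1}$ within a prescribed radius $r$, and put $K=\Delta/(Lr^{q+1})$. For fixed $q$, large $K$ and $n\ge C_q(\log K)^2$, the optimal deterministic cost is $\Theta(n^qK)$. In this range, deterministic derivative-free methods therefore need $\Theta(n^2\varepsilon^{-3/2})$ values to find an $\varepsilon$-second-order point. The randomized cost is also $\Theta(n^qK)$ when $q\ne2$, but it is $O(n^2+n^{4/3}K\log(2nK))$ when $q=2$. The main tool is a lower bound for locating a spike in a Gaussian tensor of order at least three by fully adaptive linear measurements.

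## 1. Introduction

Our subject is the cost of solving

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

locally, when $f$ is smooth and nonconvex and $n$ is large. We write $g$ and $H$ for the gradient and the Hessian, and $T_q(x,d)$ for the Taylor polynomial of degree $q$ of $f(x+d)$ at $d=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or a tensor, and $\|\cdot\|_{\rm op}$ the norm of a multilinear map.

Second-order line search methods leave saddle points along directions of negative curvature [11]. Chen and Sun [6] combine such a method with a dwindling filter. Their second-order result assumes that the directions detect the leftmost eigenvalue of $H$. Their implementation never forms $H$. It takes the directions from at most thirty deterministic planar conjugate gradient iterations (see also [10]). This raises a basic question: how much derivative information does each step need if the method is to get past saddle points? Degenerate saddle points pose the same question for higher derivatives [1, 4].

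Fix $q\ge1$. We assume that $\nabla^qf$ is $L$-Lipschitz in $\|\cdot\|_{\rm op}$ and that $f(0)-\inf f\le\Delta$. Then

$$|f(x+d)-T_q(x,d)|\le \frac{L\|d\|^{q+1}}{(q+1)!}. \tag{1.2}$$

Given $r>0$, we call $x$ *critical* (of order $q$, at radius $r$) if

$$\max_{\|d\|\le r}\,\big(f(x)-T_q(x,d)\big)\le Lr^{q+1}. \tag{1.3}$$

The left side is the measure of Cartis, Gould and Toint [4], used here with a prescribed radius. We put

$$K:=\Delta/(Lr^{q+1}).$$

A *scalar query* chooses a point $x$ and a linear differential operator $\mathcal D$ of order at most $q$, and receives the exact number $\mathcal Df(x)$. A function value costs one query. A gradient or a Hessian-vector product costs $n$.

An algorithm knows $q,n,L,\Delta,r$. Its queries and its output are Borel functions of the earlier answers and, if it is randomized, of a seed. Let $N_{\rm det}$ be the least query budget with which a deterministic algorithm returns a critical point of every such $f$. Let $N_{\rm ran}$ be the corresponding budget for randomized algorithms with success probability at least $1/2$. The substitution $f\mapsto f(r\,\cdot)/(Lr^{q+1})$ shows that both depend only on $q$, $n$ and $K$.

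**Theorem 1.1.** *For every $q\ge1$ there are constants $c_q,C_q>0$ such that, whenever*

$$K\ge C_q\quad\text{and}\quad n\ge C_q(\log K)^2, \tag{1.4}$$

*the following statements hold.*

(i) $c_q\,n^qK\le N_{\rm det}\le C_q\,n^qK$.

(ii) *If $q\neq2$, then $c_q\,n^qK\le N_{\rm ran}\le C_q\,n^qK$.*

(iii) *If $q=2$, then $N_{\rm ran}\le C_2\big(n^2+n^{4/3}K\log(2nK)\big)$.*

*The upper bounds use only function values and hold for all $n,K\ge1$.*

Under (1.4), the bound in (iii) is $o(n^2K)$ as $K\to\infty$. So in this range, order two is the only order at which randomization saves more than a constant factor. In every other case it is optimal to rebuild the whole Taylor polynomial at each step, whatever line search, filter or updating formula is available.

**Corollary 1.2.** (a) *Let $q=2$, and let $K=\Delta\sqrt L\,\varepsilon^{-3/2}/8$ satisfy (1.4). The optimal deterministic number of function values for finding $x$ with $\|g(x)\|\le\varepsilon$ and $\lambda_{\min}(H(x))\ge-\sqrt{L\varepsilon}$ is $\Theta(n^2\Delta\sqrt L\,\varepsilon^{-3/2})$.*

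(b) *Assume (1.4), and let one call return all derivatives of order at most $p$ at a point, where $0\le p\le q$. The optimal number of calls is $\Theta_q(n^{q-p}K)$ for deterministic algorithms, and also for randomized ones if $q\ne2$. In particular, third-order critical points cost $\Theta(n^2K)$ gradients or $\Theta(nK)$ Hessians, even with randomization.*

Earlier work falls into two groups. The first gives upper bounds. Cubic regularization takes $O(\varepsilon^{-3/2})$ iterations [18], and its finite-difference version uses $O(n^2)$ values per model [3]. Reusing Hessians [7] lowers the cost of a small gradient to order $n^{3/2}\varepsilon^{-3/2}$ values [8], or $n+n^{1/3}\varepsilon^{-3/2}$ gradients [5]. Corollary 1.2(a) shows that deterministic methods cannot keep such savings for second-order points. Random starting vectors make negative curvature cheap when the gradient is also Lipschitz [14, 21, 24]. Part (iii) combines these ideas.

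The second group gives lower bounds. Carmon, Duchi, Hinder and Sidford [2] count calls that return all derivatives, so no power of $n$ appears in their bound. Lower bounds for small gradients are now known in logarithmic dimension [23], in fixed dimension [19, 25], and for function values [20]. We claim no novelty for $q=1$. The closest result for saddle points is that of Dragomir, Jiang, Sun and Boumal [9, Section 9.2]: a deterministic matrix-free method may need about $n/2$ calls to leave one saddle. To our knowledge, the product bound $n^qK$ for scalar queries is new for $q\ge2$, as is its validity for randomized algorithms when $q\ge3$.

Section 2 shows how to hide one descent direction in a tensor. Section 3 gives the algorithms. Section 4 joins $\Omega(K)$ hidden directions into one function and proves the lower bounds. Section 5 concludes.

## 2. The hidden tensor

### 2.1. Motivation

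Let $Y\in(\mathbb R^m)^{\otimes q}$ be close to a rank-one tensor $v=a_1\otimes\cdots\otimes a_q$. The function $-\langle Y,w_1\otimes\cdots\otimes w_q\rangle$ decreases from the origin in the direction $(a_1,\dots,a_q)$. A scalar query to it is one linear measurement $\langle M,Y\rangle$.

The power iteration suggests why $q=2$ is special. Let the noise $Y-v$ be random with operator norm about $1/\lambda$. One iteration turns a small overlap $\alpha$ with the hidden vectors into roughly $\lambda\alpha^{q-1}$. This amplifies the overlap $m^{-1/2}$ of a random start when $q=2$, but not when $q\ge3$. This remark is only a guide, and the proofs below cover all measurement strategies.

### 2.2. Two measurement lemmas

**Definition 2.1.** Let $0<\eta\le1$. A tensor $Y$ is *$\eta$-admissible* if $\|Y-a_1\otimes\cdots\otimes a_q\|_{\rm op}\le\eta$ for some unit vectors $a_1,\dots,a_q\in\mathbb R^m$.

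**Lemma 2.2.** *Every subspace of $(\mathbb R^m)^{\otimes q}$ of dimension at most $\eta^2m^q$ is orthogonal to some $\eta$-admissible tensor.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the subspace. The average of $\|\Pi v\|^2$ over the $m^q$ coordinate tensors $v$ is at most $\eta^2$. Choose one with $\|\Pi v\|\le\eta$ and put $Y=v-\Pi v$. ∎

Against randomized algorithms we use the spiked tensor model of Montanari and Richard [17], in its nonsymmetric form:

$$Y=v+\frac{W}{\lambda\sqrt m},\qquad v=a_1\otimes\cdots\otimes a_q. \tag{2.1}$$

Here $a_i\sim N(0,I/m)$, the entries of $W$ are standard normal, and all are independent. A *strategy* chooses tensors $M_1,\dots,M_k$, each depending on the earlier measurements $\langle M_t,Y\rangle$. By Gram–Schmidt, enlarging their span if necessary, we take them orthonormal. Let $\Pi$ be the projector onto their span.

We need two published inequalities. Let $\mathcal A$ be a tensor of order $\ell$, and let $\mathcal P$ be a partition of its $\ell$ indices. Put

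$$\|\mathcal A\|_{\mathcal P}=\sup\Big\{\big\langle \mathcal A,\textstyle\bigotimes_{J\in\mathcal P}X_J\big\rangle:\ \|X_J\|\le1\Big\},$$

where $X_J$ is a tensor in the indices $J$. Latała's theorem [15] states that, for independent standard Gaussian vectors $g_i$ and $p\ge2$,

$$\big\|\langle \mathcal A,g_1\otimes\cdots\otimes g_\ell\rangle\big\|_{L^p}\le C_\ell\sum_{\mathcal P}p^{|\mathcal P|/2}\|\mathcal A\|_{\mathcal P}. \tag{2.2}$$

Gross's inequality [12] states that a law $\mu$ with smooth positive density $\varrho$ with respect to $N(0,1)$ satisfies

$$\mathrm{KL}\big(\mu\,\|\,N(0,1)\big)\le\tfrac12\,\mathbb E_\mu(\varrho'/\varrho)^2. \tag{2.3}$$

**Lemma 2.3.** *Let $q\ne2$, $\lambda\ge1$ and $s_0>0$. There are $c>0$ and $m_0$, depending only on $q,\lambda,s_0$, such that for $m\ge m_0$ every strategy with $k\le cm^q$ satisfies*

$$\mathbb P\big(\|\Pi v\|^2>s_0\big)\le 1/10.$$

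Truncated likelihood ratios were used for matrix-vector queries by Simchowitz, El Alaoui and Recht [22]. Weak side observations are a familiar device for spiked models [16]. Kacham and Woodruff [13] bound the number of rounds needed with general linear measurements. Lemma 2.3 places no limit on the number of rounds.

*Proof.* If $q=1$, then $M_t$ is orthogonal to the earlier measurements, so $\langle M_t,v\rangle$ is $N(0,1/m)$ given the past. Thus $\mathbb E\|\Pi v\|^2=k/m$, and Markov's inequality applies.

Let $q\ge3$. Below, $C$ depends only on $q$ and $\lambda$. Take $s\le\min\{s_0,1/(4\lambda^2)\}$, to be fixed at the end, and set

$$c=s^6,\qquad p=\lambda^2ms,\qquad\beta=\lambda\sqrt m.$$

Take $m$ so large that $p\ge2$ and $m^{q/p}\le2$.

*Step 1: truncation.* The rescaled measurements are $\beta\langle M_t,v\rangle+\xi_t$. By orthonormality, the $\xi_t$ are independent standard normal variables, independent of $a=(a_1,\dots,a_q)$. Run the strategy instead on the answers

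$$Z_t=\beta u_t+\xi_t,\qquad u_t=\langle M_t,v\rangle\,\mathbf 1\Big\{\sum_{l\le t}\langle M_l,v\rangle^2\le s\Big\}.$$

The two runs agree until the sum first exceeds $s$. Hence the event $\|\Pi v\|^2>s$ has the same probability in both. From now on $\mathbb P$ and $\mathbb E$ refer to the truncated run, in which $\sum_tu_t^2\le s$.

Fix an index $i$ and introduce $y=\sqrt s\,a_i+\zeta$, with an independent $\zeta\sim N(0,I/m)$. The strategy does not see $y$. Let $\mathbb Q$ be the law under which $a$, $Z=(Z_1,\dots,Z_k)$ and $y$ are independent, $a$ has its original law, $Z\sim N(0,I)$, and $y\sim N(0,I/m)$. Then

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\beta\sum_tu_tZ_t-\frac{\beta^2}2\sum_tu_t^2\Big)\exp\Big(m\sqrt s\,a_i^\top y-\frac{ms}2\|a_i\|^2\Big).$$

Given $a$, the two factors are independent under $\mathbb Q$. Their second moments are at most $e^{\beta^2s}$ and $e^{ms\|a_i\|^2}$, respectively. Therefore

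$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^p(1-2s)^{-m/2}\le e^{3p}.$$

By the Cauchy–Schwarz inequality, every function $X$ of $(a,Z,y)$ satisfies

$$\|X\|_{L^p(\mathbb P)}\le5\,\|X\|_{L^{2p}(\mathbb Q)}. \tag{2.4}$$

*Step 2: reduction to small subspaces.* For each $j$, define a positive semidefinite $m\times m$ matrix $R_j$ by

$$x^\top R_jx=m^{1-q}\sum_e\|\Pi(x\otimes e)\|^2.$$

Here $x$ occupies position $j$, and $e$ runs over the coordinate tensors in the other positions. Then $\operatorname{tr}R_j=km^{1-q}\le s^6m$. Let $U_j$ be the spectral projector of $R_j$ for the eigenvalues above $s^3$. It is a function of $Z$ and has rank at most $s^3m$. Put $v^\perp=\bigotimes_j(I-U_j)a_j$.

Under $\mathbb Q$, condition on $Z$ and apply (2.2) to the tensor

$$\mathcal A[x_0,x_1,\dots,x_q]=\Big\langle x_0,\ \Pi\bigotimes_{j=1}^q(I-U_j)x_j\Big\rangle.$$

The resulting Gaussian form has the law of $m^{q/2}\|\Pi v^\perp\|$ times an independent standard normal variable. The $L^{2p}$ norm of that variable is of order $\sqrt p$. Consequently, the conditional $L^{2p}$ norm of $\|\Pi v^\perp\|$ is at most

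$$C\sum_{\mathcal P}m^{-q/2}p^{(|\mathcal P|-1)/2}\|\mathcal A\|_{\mathcal P}.$$

For a partition $\mathcal P$, let $b$ be the number of indices outside the block containing $0$. Then $|\mathcal P|-1\le b$. There are three cases.

- If $b=0$, then $\|\mathcal A\|_{\mathcal P}\le\sqrt k$, and the term is at most $s^3$.
- If $b=1$, the definition of $U_j$ gives $\|\mathcal A\|_{\mathcal P}^2\le m^{q-1}s^3$. The projections in the other positions can only decrease this Hilbert–Schmidt norm. The term is at most $s^{3/2}$.
- If $b\ge2$, inserting a unit tensor in those $b$ positions leaves a contraction on a space of dimension $m^{q-b}$. Thus $\|\mathcal A\|_{\mathcal P}^2\le m^{q-b}$, and the term is at most $(p/m)^{b/2}\le\lambda^2s$.

By (2.4), $\mathbb E\|\Pi v^\perp\|\le Cs$. Telescoping gives

$$\|v-v^\perp\|\le\sum_j\|U_ja_j\|\prod_{l\ne j}\|a_l\|.$$

Since $\mathbb E\prod_{l\ne j}\|a_l\|^2=1$, we obtain

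$$\mathbb E\|\Pi v\|\le Cs+\sum_{j=1}^q\big(\mathbb E\|U_ja_j\|^2\big)^{1/2}. \tag{2.5}$$

*Step 3: overlap requires information.* Put $\mathcal I=\mathrm{KL}(\mathbb P_{Z,y}\,\|\,\mathbb Q_Z\otimes\mathbb P_y)$. Under the second law, $y\sim N(0,(1+s)I/m)$ is independent of $U_i$. So $\exp\big(m\|U_iy\|^2/(4+4s)\big)$ has mean at most $2^{s^3m/2}$ under that law. The entropy variational inequality gives

$$m\,\mathbb E\|U_iy\|^2\le8\mathcal I+4s^3m.$$

Under $\mathbb P$, the vector $\zeta$ is independent of $(a,Z)$, so $\mathbb E\|U_iy\|^2\ge s\,\mathbb E\|U_ia_i\|^2$. Hence

$$\mathbb E\|U_ia_i\|^2\le\frac{8\mathcal I}{ms}+4s^2. \tag{2.6}$$

*Step 4: the information is small.* Given $(Z_{<t},y)$, the density $\varrho$ of $Z_t$ with respect to $N(0,1)$ satisfies

$$(\varrho'/\varrho)(Z_t)=\beta\,\mathbb E[u_t\mid Z_{\le t},y].$$

Put $\bar u_t=\mathbb E[u_t\mid Z,y]$ and $\Gamma=(\sum_t\bar u_t^2)^{1/2}$. The chain rule for relative entropy, (2.3) and Jensen's inequality give

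$$\mathcal I\le\tfrac12\beta^2\,\mathbb E\Gamma^2.$$

The tensors $D_l=\Gamma^{-1}\sum_{t\le l}\bar u_tM_t$, taken as zero if $\Gamma=0$, are functions of $(Z,y)$ of norm at most one. Let $X=\max_{l\le k}|\langle D_l,v\rangle|$. The indicator in $u_t$ selects an initial segment of indices. Therefore

$$\mathbb E\Gamma^2=\mathbb E\sum_t\bar u_tu_t\le\mathbb E(\Gamma X),\qquad\text{and so}\qquad\mathbb E\Gamma^2\le\mathbb EX^2.$$

Under $\mathbb Q$, the tensor $v$ is independent of the $D_l$. Every partition norm is at most the Euclidean norm, so (2.2) gives

$$\|X\|_{L^{2p}(\mathbb Q)}\le Ck^{1/(2p)}(p/m)^{q/2}\le Cs^{q/2}.$$

By (2.4), $\mathcal I\le Cms^q\le Cms^3$. This is the point at which $q\ge3$ is used.

Now (2.6) yields $\mathbb E\|U_ia_i\|^2\le Cs^2$ for every $i$, and (2.5) yields $\mathbb E\|\Pi v\|\le Cs$. Thus $\mathbb P(\|\Pi v\|>\sqrt s)\le C\sqrt s$, which is at most $1/10$ for small $s$. ∎

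## 3. The algorithms

In this section we scale so that $L=r=1$ and $\Delta=K$.

Let $p_x$ be the polynomial of degree at most $q$ that interpolates $f(x+\cdot)$ at the $\binom{n+q}{q}$ points $\delta\alpha$, where $\alpha\in\mathbb N_0^n$ and $\sum_i\alpha_i\le q$. By (1.2), the coefficients of degree $l$ of $p_x-T_q(x,\cdot)$ are at most $C(n,q)\delta^{q+1-l}$ in absolute value. Thus $\delta$ can be chosen in advance to give any prescribed accuracy. We require $|p_x-T_q(x,\cdot)|\le1/8$ on the unit ball.

---

**Algorithm 1.** Descent with full interpolation models.

**Step 0. Initialization.** Set $x\leftarrow0$.

**Step 1. Build the model.** Compute $p_x$ and a global minimizer $d$ of $p_x$ on the unit ball.

**Step 2. Test for termination.** If $f(x)-p_x(d)\le7/8$, return $x$.

**Step 3. Move.** Set $x\leftarrow x+d$ and go to Step 1.

---

**Theorem 3.1.** *Algorithm 1 returns a critical point after at most $(4K+1)\binom{n+q}{q}$ function values.*

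*Proof.* The stopping test implies (1.3). By (1.2), each move decreases $f$ by at least $7/8-1/8-1/2=1/4$. ∎

For $q=2$, an old Hessian can precondition a random search for negative curvature.

**Theorem 3.2.** *Let $q=2$ and $K\ge1$. A randomized algorithm finds a critical point with probability at least $1/2$ using $O(n^2+n^{4/3}K\log(2nK))$ function values.*

*Proof.* At the current point $x$, put

$$E=\begin{pmatrix}H&g\\ g^\top&0\end{pmatrix}+\tfrac12I.$$

If $E\succeq-\frac12I$, testing with $(d,1)$ for $\|d\|\le1$ shows that $x$ is critical.

Suppose instead that we know $z=(d,t)\neq0$ with $z^\top Ez\le0$. Put $\mu=\max(\|d\|,|t|)$. Then $d^\top Hd-2\mu|g^\top d|\le-\mu^2/2$. So one of the steps $\pm d/\mu$ decreases the quadratic model by at least $1/4$, and $f$ by at least $1/12$. The algorithm takes the better of these two steps whenever it finds such a $z$, and stops otherwise. It takes at most $12K$ steps.

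It remains to describe the search for $z$. Interpolation on lines and planes gives $g$, or a product with $H$, to any prescribed accuracy from $O(n)$ values. Put $R=\lceil n^{2/3}\rceil$. Approximate $g$ at every step and $H$ once every $R$ steps, both with error at most $1/2$. This gives a known symmetric matrix $E_0$ with $\|E-E_0\|_{\rm op}\le R$.

If $\lambda_{\min}(E_0)\le-R$, a corresponding eigenvector serves as $z$. Otherwise put

$$S=E_0+2RI\succeq RI,\qquad\widehat E=S^{-1/2}ES^{-1/2}.$$

Since $S-3RI\preceq E\preceq S$, we have $-2I\preceq\widehat E\preceq I$. If $x$ is not critical, some unit vector $u$ has $u^\top Eu<-1/2$, and then $u^\top Su\le3R$. Hence $\lambda_{\min}(\widehat E)\le-1/(6R)$.

Draw a uniform unit vector $\xi\in\mathbb R^{n+1}$ and form $\zeta=\mathcal T_l(I-\widehat E)\xi$, where $\mathcal T_l$ is the Chebyshev polynomial of degree $l$. We have $|\mathcal T_l|\le1$ on $[0,1]$, and

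$$\mathcal T_l\ge\tfrac12\big(1+(3R)^{-1/2}\big)^l\quad\text{on }[1+1/(6R),\infty).$$

Let $\delta_0=1/(24K+2)$. With probability at least $1-\delta_0$, the component of $\xi$ along a fixed leftmost eigenvector has magnitude at least $\delta_0/\sqrt{n+1}$. On that event, a degree $l=O(\sqrt R\log(2nK))$ gives $\zeta^\top\widehat E\zeta\le-2$ whenever $x$ is not critical.

The norms of $\widehat E$ and $S^{-1/2}$ are bounded in advance. Thus $O(nl)$ values give a vector $\tilde\zeta$ whose quadratic form is within $1/2$ of that of $\zeta$, together with an estimate of $\tilde\zeta^\top\widehat E\tilde\zeta$ with error at most $1/2$. If the estimate is at most $-1$, use $z=S^{-1/2}\tilde\zeta$. Otherwise stop.

The probability of stopping at a noncritical point is at most $(12K+1)\delta_0=1/2$. The total cost is $O(Knl+(K/R+1)n^2)$, as claimed. ∎

## 4. Complexity analysis

We now place $2^h$ hidden tensors at the leaves of a binary tree, so that an algorithm must deal with them in order. All leaves use the same variables, which lets each tensor have $\Omega(n^q)$ entries. Each node also has a secret point, its *key*, which records that the subtree below it has been completed. Recursive landscapes with hidden entrances also occur in [19, 25], but we use no result from those papers. Constants in this section depend only on $q$.

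### 4.1. The hard functions

Fix smooth nonincreasing functions $A,B,P,G,\chi:[0,\infty)\to[0,1]$, constant near zero, with the following properties.

| Function | Requirement | Vanishes on |
|---|---|---|
| $B$ | $B=1$ on $[0,0.2]$ | $[0.3,\infty)$ |
| $A$ | $A=1$ on $[0,0.3]$ | $[0.4,\infty)$ |
| $P$ | $P'\le-1$ on $[0.1,0.4]$ | $[0.5,\infty)$ |
| $G$ | $G'\le-0.1$ on $[0.1,5]$ | $[6,\infty)$ |
| $\chi$ | $\chi=1$ on $[0,4]$ | $[5,\infty)$ |

Put $\theta=2^{-q-2}$. Let $\sigma:\mathbb R\to[0,1]$ be smooth and nondecreasing, zero on $(-\infty,\theta]$ and one on $[2\theta,\infty)$. Let $\Phi(z)=\varphi(\|z\|)$, where $\varphi$ is smooth and convex, vanishes on $[0,1]$, and equals $t-2$ for $t\ge3$.

Put $m=\lfloor n/(2q)\rfloor$ and $m'=\lfloor n/(4h+4)\rfloor$. Split $x\in\mathbb R^n$ into three parts:

- working variables $w=(w_1,\dots,w_q)$, with $w_i\in\mathbb R^m$;
- two *registers* $y_{j,-},y_{j,+}\in\mathbb R^{m'}$ for each $j=0,\dots,h$;
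- the remaining coordinates $x^\circ$.

Define

$$\Psi(w)=\bigotimes_{i=1}^q\chi(\|w_i\|)\,w_i,\qquad\rho_j=2^{2j/3}.$$

Note that $\|\Psi\|\le5^q$.

Take the complete binary tree of height $h$, with leaves at height zero. A node $\nu$ of height $j$ uses the register $y_\nu=y_{j,+}$ if it is a right child, and $y_\nu=y_{j,-}$ otherwise. Its key $z_\nu$ lies in the unit ball of $\mathbb R^{m'}$. Write

$$t_\nu=\|y_\nu/\rho_j-z_\nu\|,\qquad A_\nu=A(t_\nu),$$

and define $B_\nu,P_\nu,G_\nu$ in the same way. Each leaf $\nu$ also carries an $\eta$-admissible tensor $Y_\nu$. We put $J_\nu=\langle Y_\nu,\Psi(w)\rangle$, so that $|J_\nu|\le2\cdot5^q$.

Set $\kappa_0=4\cdot5^q+1$ and $\kappa_j=2(\kappa_{j-1}+\rho_{j-1})+\rho_j$. With $\nu'$ and $\nu''$ denoting the left and right children of $\nu$, define

$$I_\nu=\begin{cases}2\cdot5^q+J_\nu+\sigma(J_\nu)G_\nu,& j=0,\\ V_{\nu'}+B_{\nu'}\big(V_{\nu''}+\rho_jB_{\nu''}G_\nu\big),& j\ge1,\end{cases} \tag{4.1}$$

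$$V_\nu=(1-A_\nu)I_\nu+\kappa_jA_\nu+\rho_jP_\nu. \tag{4.2}$$

The term $G_\nu$ leads to the key of $\nu$ once the work below $\nu$ is done. Near the key, $A_\nu$ replaces that work by a constant and frees its variables. Then $B_\nu$ switches on the next task.

By induction, and since $\sum_j\rho_j2^{-j}<\infty$, there is a constant $C_0\ge1$ with

$$0\le I_\nu\le\kappa_j,\qquad0\le V_\nu\le\kappa_j+\rho_j\le C_02^j. \tag{4.3}$$

Choose a constant $C_1$ with $\|\nabla_wI_\nu\|\le C_1-1$ for every leaf and every $1$-admissible tensor. The hard function is

$$F=\Xi-V_{\rm root},\qquad\Xi=C_1\sum_i\Phi(w_i)+\sum_{j,\pm}\rho_j\Phi(y_{j,\pm}/\rho_j)+\Phi(x^\circ).$$

It is infinitely differentiable and has compact level sets. By (4.3), $F(0)-\inf F\le C_02^h$.

**Lemma 4.1.** *There is $L_0$, depending only on $q$, such that $\|\nabla^lF\|_{\rm op}\le L_0$ everywhere for $2\le l\le q+1$.*

*Proof.* The radial functions above have derivative bounds that are independent of the dimension. The summands of $\Xi$ involve disjoint variables, so the claim holds for $\Xi$.

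Let $b_l(j)$ be the supremum of $\|\nabla^lV_\nu\|_{\rm op}$ over all points and all nodes of height $j$. Since $\|Y_\nu\|_{\rm op}\le2$, we have $b_l(0)\le C$.

Let $j\ge1$. If $t_{\nu'}\ge0.3$, then $B_{\nu'}$ vanishes together with all its derivatives. If $t_{\nu'}<0.3$, then locally $V_{\nu'}=\kappa_{j-1}+\rho_{j-1}P_{\nu'}$. In both cases $V_\nu$ has the same derivatives at the point as $\omega V_\mu+Q$, where $\mu$ is a single child of $\nu$ and

$$0\le\omega\le1,\qquad\|\nabla^l\omega\|_{\rm op}\le C\rho_j^{-l},\qquad\|\nabla^lQ\|_{\rm op}\le C2^j\rho_j^{-l}.$$

Leibniz's rule gives

$$b_l(j)\le b_l(j-1)+C\sum_{i<l}\rho_j^{\,i-l}b_i(j-1)+C2^j\rho_j^{-l}.$$

From $b_0(j)\le C_02^j$ we get $b_1(j)\le C2^{j/3}$. Induction on $l\ge2$ then gives $b_l(j)\le b_l(j-1)+C2^{-j/3}$. These increments are summable. ∎

We now fix the remaining constants:

$$\gamma=2^{-q-2}(4q)^{-q},\qquad r=\min\Big\{0.1,\frac{\gamma}{3L_0}\Big\},\qquad\eta=\frac{\gamma r^q}{2\cdot5^q}.$$

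In particular, $5^q\eta<\theta$.

**Lemma 4.2.** *With $L=L_0$ and this radius $r$, every critical point of $F$ satisfies $t_{\rm root}\le0.2$.*

*Proof.* We prove the following statement by induction on the height $j$ of $\nu$. If $t_\nu>0.2$, then some step of length at most $r$ increases $V_\nu-\Xi$ by at least $\gamma r^q$. Moreover, the step has one of two types:

(a) it moves $y_\nu$ a distance $r$ straight towards $\rho_jz_\nu$;

(b) $t_\nu>0.4$, and the step changes only $w$ and registers of height below $j$.

We first record a fact about steps of type (a). Since $\Phi$ is convex and $\Phi(z_\nu)=0$, such a step decreases $\Xi$ by at least $r\Phi(y_\nu/\rho_j)/t_\nu$. This amount is nonnegative, and it is at least $r(t_\nu-3)/t_\nu\ge2r/5$ if $t_\nu\ge5$. If $t_\nu\le5$, the step increases $\rho_jG_\nu$ by at least $r/10$. Hence

$$\rho_jG_\nu-\Xi\ \text{ increases by at least }\ r/10\ge\gamma r^q. \tag{4.4}$$

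*Case 1: $0.2<t_\nu\le0.4$.* Take a step of type (a), and write

$$V_\nu=\kappa_j-(1-A_\nu)(\kappa_j-I_\nu)+\rho_jP_\nu.$$

Both factors in the product are nonnegative and do not increase. The last term increases by at least $r$, and $\Xi$ does not increase.

In the remaining cases $t_\nu>0.4$. Then $V_\nu=I_\nu+\rho_jP_\nu$ before the step and $V_\nu\ge I_\nu+\rho_jP_\nu$ after it. Neither type of step decreases $P_\nu$. So it suffices to increase $I_\nu-\Xi$.

*Case 2: $t_\nu>0.4$ and $j\ge1$.* If $t_{\nu'}>0.2$, use the step supplied for $\nu'$. If it has type (a), then $B_{\nu'}$ does not decrease, and its nonnegative cofactor in (4.1) is unchanged. If it has type (b), then $B_{\nu'}=0$ at both ends. Either way, $I_\nu$ gains at least as much as $V_{\nu'}$.

If $t_{\nu'}\le0.2<t_{\nu''}$, use the step supplied for $\nu''$. Here $A_{\nu'}=B_{\nu'}=1$, so $V_{\nu'}$ is unchanged. Also $B_{\nu''}$ does not decrease. Thus $I_\nu$ gains at least as much as $V_{\nu''}$.

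If $t_{\nu'},t_{\nu''}\le0.2$, take a step of type (a) for $\nu$ and use (4.4).

*Case 3: $t_\nu>0.4$ and $j=0$.* If some $\|w_i\|\ge3.5$, move $w_i$ a distance $r$ towards zero. By the choice of $C_1$, the gain is at least $r$. If $J_\nu\ge2\theta$, take a step of type (a) and use (4.4).

We may therefore assume that all $\|w_i\|<3.5$ and that $J_\nu<2\theta$. Let $a_i$ be the unit vectors belonging to $Y_\nu$, and put

$$\alpha_i=a_i^\top w_i,\qquad\pi=\prod_i\alpha_i,\qquad\mathcal S=\{i:|\alpha_i|\le\tfrac12\},\qquad\tau=\frac r{4q}.$$

Wherever all $\|w_i\|\le4$, we have $|J_\nu-\pi|\le5^q\eta=\gamma r^q/2$. Also, $I_\nu$ increases with $J_\nu$ at rate at least one. It is thus enough to increase $\pi$ by $2\gamma r^q=2^{-q-1}\tau^q$ without increasing any $\max(\|w_i\|,1)$.

If $\mathcal S$ is empty, then $|\pi|>2^{-q}$ and $\pi<3\theta<2^{-q}$. Hence $\pi<-2^{-q}$, and replacing $w_1$ by $(1-\tau)w_1$ suffices.

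Otherwise take independent random signs $\epsilon_i$ for $i\in\mathcal S$. Let $X$ be the change in $\pi$ when each such $\alpha_i$ becomes $\alpha_i+\epsilon_i\tau$. Then

$$\mathbb EX=0,\qquad\Big|\mathbb E\,X\prod_{i\in\mathcal S}\epsilon_i\Big|=\tau^{|\mathcal S|}\prod_{i\notin\mathcal S}|\alpha_i|\ge2^{-q}\tau^q.$$

So some choice of signs has $X\ge\frac12\mathbb E|X|\ge2^{-q-1}\tau^q$.

To realize this choice, add $\epsilon_i\tau a_i$ to $w_i$ if $\|w_i\|\le0.9$. Otherwise rotate $w_i$ in the plane of $w_i$ and $a_i$. During the rotation $|\alpha_i|\le0.6$, so $\alpha_i$ changes at rate $(1-\alpha_i^2/\|w_i\|^2)^{1/2}>1/2$ per unit arc length. The whole step has length at most $2\tau\sqrt q\le r$. This completes the induction.

Finally, suppose that $t_{\rm root}>0.2$. By (1.2), the left side of (1.3) is at least $\gamma r^q-L_0r^{q+1}/2>L_0r^{q+1}$. So the point is not critical. ∎

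### 4.2. The lower bounds

Number the leaves $1,\dots,2^h$ from left to right. At *stage $i$*, a node is *finished* if all leaves of its subtree have numbers below $i$. The *data of stage $i$* are the keys of the finished nodes and the tensors $Y_1,\dots,Y_{i-1}$.

**Lemma 4.3.** *The data of stage $i$ determine smooth functions $F_i$ and $\omega_i$ with the following property. If*

$$t_\nu(x)>\tfrac12\ \text{ for all unfinished }\nu,\qquad\langle Y_i,\Psi(w)\rangle<\theta, \tag{4.5}$$

*then every scalar query at $x$ has the answer*

$$\mathcal DF_i(x)-\big\langle Y_i,\ \mathcal D(\omega_i\Psi)(x)\big\rangle. \tag{4.6}$$

*Proof.* Near $x$, we have $A_\nu=B_\nu=P_\nu=0$ for every unfinished $\nu$. Follow the path from the root to leaf $i$. Where it turns left, $V_\nu=V_{\nu'}$. Where it turns right, $V_\nu=V_{\nu'}+B_{\nu'}V_{\nu''}$, and $\nu'$ is finished. At the leaf, $V_\nu=2\cdot5^q+\langle Y_i,\Psi\rangle$. Substitution gives $F=F_i-\omega_i\langle Y_i,\Psi\rangle$ near $x$. ∎

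By scaling, we may take $L=L_0$, the radius $r$ fixed above, and $\Delta=KL_0r^{q+1}$. Let $h$ be the largest integer with $C_02^h\le\Delta$. If the constant in (1.4) is large enough, then $h\ge0$ and $cK\le2^h\le K$. Also $m'\ge\sqrt{C_qn}/12-1$, so we may assume that

$$2^{m'}\ge20\,n^q4^h. \tag{4.7}$$

In both proofs below, the output of the algorithm is treated as one additional query.

**Theorem 4.4.** *Under (1.4), $N_{\rm det}\ge c_qn^qK$ for every $q\ge1$.*

*Proof.* Put $k=\lfloor\eta^2m^q/2\rfloor$. Consider an algorithm that makes at most $k2^h$ queries, including its output. Pad the run to exactly this length.

For $i=1,\dots,2^h$, answer the next $k$ queries by $\mathcal DF_i(x)$. Then use Lemma 2.2 to choose an $\eta$-admissible $Y_i$ orthogonal to the $2k$ tensors $\Psi(w)$ and $\mathcal D(\omega_i\Psi)(x)$ of those queries.

Next choose the keys of the nodes that now become finished, so that $t_\nu>1/2$ at every query made so far. This is possible by (4.7), because one query excludes at most a fraction $2^{-m'}$ of the unit ball.

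For the resulting function $F$, every query satisfies (4.5) at its stage, and the inner product in (4.6) is zero. So all the answers were correct. The output has $t_{\rm root}>1/2$ and is not critical by Lemma 4.2. Finally, $k2^h\ge cn^qK$. ∎

**Theorem 4.5.** *Under (1.4), $N_{\rm ran}\ge c_qn^qK$ for every $q\ne2$.*

*Proof.* Draw the keys independently and uniformly from the unit ball. Draw $Y_i=v_i+W_i/(\lambda\sqrt m)$ independently from (2.1).

A union bound over $1/(2q)$-nets of the unit sphere gives $\|W_i\|_{\rm op}\le C\sqrt m$, except with probability $e^{-m}$. Take $\lambda=2C/\eta$, with $C\ge1$. Gaussian norm concentration gives $|\|v_i\|-1|\le\eta/2$, except with probability $Ce^{-cm}$. By (1.4), with probability at least $9/10$ both bounds hold at all leaves. Call this event $\mathcal G$. On $\mathcal G$ all tensors are $\eta$-admissible, so $F$ belongs to our class.

Apply Lemma 2.3 with $\sqrt{s_0}=\theta/(2\cdot5^q)$, and put $k=\lfloor cm^q/2\rfloor$ with the constant $c\le1$ of that lemma. Consider an algorithm with at most $k2^h/2$ queries, including its output.

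We define an *ideal run*, which starts at stage 1. If the current query has $|\langle v_i,\Psi(w)\rangle|>\theta/2$, then stage $i$ ends and the same query passes to stage $i+1$. Otherwise the query is answered by (4.6). The run is abandoned if the last stage ends.

*Few stages end early.* Call a stage *short* if it ends after answering fewer than $k$ queries. Condition on the seed, all keys, and $(v_l,W_l)$ for $l<i$. These determine whether stage $i$ is reached and, if so, its first query.

Consider the strategy that simulates $k$ queries of this stage, ignoring the rule that ends it. For each query it measures $Y_i$ against both $\Psi(w)$ and $\mathcal D(\omega_i\Psi)(x)$. It makes at most $2k$ measurements. If the stage is short, then one of the measured tensors $\Psi(w)$ has $|\langle v_i,\Psi(w)\rangle|>\theta/2$, which forces $\|\Pi v_i\|^2>s_0$. By Lemma 2.3, this has probability at most $1/10$.

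If all stages end within the budget, at least half of them are short. By Markov's inequality, the ideal run is abandoned with probability at most $1/5$.

*Keys are not guessed.* Whether a given query is answered at stage $i$, and at which point, is determined without the keys that are unfinished at that stage. Each such key gives $t_\nu\le1/2$ with probability at most $2^{-m'}$. There are fewer than $2^{h+1}$ keys and at most $n^q2^h$ queries. By (4.7), the probability of any such coincidence is at most $1/10$.

Thus, with probability at least $3/5$, the event $\mathcal G$ holds, the ideal run is not abandoned, and no key is guessed. On this event every answered query satisfies

$$\langle Y_i,\Psi(w)\rangle\le\theta/2+5^q\eta/2<\theta,$$

so (4.5) holds. By Lemma 4.3 and induction, the ideal run coincides with the true run on $F$. Its output has $t_{\rm root}>1/2$ and is not critical.

An algorithm that succeeds with probability at least $1/2$ on every function in the class would give this event probability at most $1/2$. Hence no such algorithm has the stated budget, which is at least $cn^qK$. ∎

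Theorems 3.1, 3.2, 4.4 and 4.5 together prove Theorem 1.1.

*Proof of Corollary 1.2.* (a) A point with $\|g\|\le\varepsilon$ and $\lambda_{\min}(H)\ge-\sqrt{L\varepsilon}$ satisfies (1.3) with $r=2\sqrt{\varepsilon/L}$. Theorem 4.4 gives the lower bound.

For the upper bound, run Algorithm 1 with $r=\frac13\sqrt{\varepsilon/L}$. In the scaled variables, choose $\delta$ so that the model gradient and Hessian have errors at most $1/4$. At the returned point, averaging the Taylor polynomial and the model over $\pm d$ shows that both Hessians are at least $-2I$.

The function $p_x(d)+3\|d\|^2$ is therefore strongly convex. On the unit sphere it exceeds its value at zero, so its minimizer satisfies $\|d\|<1$ and $\nabla p_x(d)=-6d$. Hence $\|g(x+d)\|\le7$ and $H(x+d)\succeq-3I$. In the original variables these bounds become $7Lr^2\le\varepsilon$ and $-3Lr=-\sqrt{L\varepsilon}$.

(b) One call can be simulated by $\binom{n+p}{p}$ scalar queries, which gives the lower bound. For the upper bound, build the model in Algorithm 1 from one call at $x$ and an interpolant of $\nabla^pf$ of degree $q-p$. This takes $O(n^{q-p})$ calls per iteration. ∎

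## 5. Conclusion

Under (1.4), a deterministic method must, in the worst case, evaluate a fixed fraction of a $q$th derivative tensor for each decrease of size $Lr^{q+1}$. Randomized methods must do the same unless $q=2$. Cheap searches for negative curvature thus depend on randomization, and for the criterion (1.3) they have no counterpart at higher orders. By Lemma 4.1, the lower bounds persist if the gradient is also assumed Lipschitz with constant $C_qLr^{q-1}$.

These results count exact evaluations only. They ignore arithmetic, including the global minimization of the model in Algorithm 1. We have not determined the exact randomized cost for $q=2$, or the cost when $n$ is smaller than a constant times $(\log K)^2$.
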